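\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,url,dsfont}
\usepackage[round,comma]{natbib}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pr}{\textup{pr}}

\title{The cost of discarding dimensions on the hyperplane of extremal dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far the dimension of a profile random vector can be reduced without losing the extremal dependence that it describes. If $k$ of the $d-1$ dimensions of the hyperplane are discarded in the best possible way, then the worst-case uniform error in the extreme-value copula is of order exactly $k/d$, for all $1\le k\le d-1$. A single Fourier subspace attains this order for all models, and there is a bounded profile random vector for which no subspace and no choice of distribution on it does better in order. Principal component analysis can do far worse: discarding one component may turn almost complete dependence into almost independence. Lastly, for fixed $\delta\in(0,1)$ and large $d$, there is a model for which every approximation of dimension at most $d^{1-\delta}$ misstates some extremal coefficient by a power of $d$.
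\end{abstract}


\section{Introduction}

Let $\mathbf{X}=(X_1,\ldots,X_d)$ be a random vector in a multivariate domain of attraction, with standard exponential marginals and asymptotically dependent components. When $d$ is large, one would like to describe its tail with fewer coordinates. Principal component analysis has been used for this on two scales.
\begin{enumerate}
\item
{\bf The angular scale}: The analysis is based on the direction of $e^{\mathbf{X}}$ given that its norm is large, see \cite{CT2019} and \cite{DS2021}. For a geodesic variant, \cite{QZ2026} bound the error in tail functionals in terms of the unexplained angular variation.
\item
{\bf The logarithmic scale}: \cite{W2024} showed that, given a large component mean $\bar X$, the vector $\mathbf{X}-\bar X\cdot\one$ converges in distribution to a {\it profile random vector} $\bU$ on the hyperplane $\one^\perp$, and that $\bU$ determines the extremal dependence. That paper proposes replacing $\bU$ by its projection onto a few principal components. \cite{HE2026} relate this to log-ratio analysis of compositional data.
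\end{enumerate}

The second proposal has obvious room for improvement. One could choose a different subspace, and one could place on it a distribution other than that of the projection. It is then natural to ask what the best such method can achieve.

In this paper, we answer this question in the worst case, up to a constant factor. Let $\Delta(\bU,\bV)$ be the uniform distance between the extreme-value copulas of two profile random vectors, let $\dim(\bV)$ be the affine dimension of the support of $\bV$, and put
$$
	\omega(d,p):=\sup_{\bU}\ \inf_{\bV:\,\dim(\bV)\le p}\ \Delta(\bU,\bV).
$$
We show that there is an absolute constant $c>0$ such that
\begin{equation}\label{eq:main}
	c\,\frac kd\ \le\ \omega(d,d-1-k)\ \le\ \frac{k+2}{d},\qquad d\ge2,\quad 1\le k\le d-1.
\end{equation}
The upper bound holds with a subspace that does not depend on $\bU$. The lower bound, which is our main result, holds for a single $\bU$ in each dimension, with components bounded by 30. It is therefore not caused by heavy tails of the profile or by proximity to asymptotic independence.

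Two further results concern the ends of the range of $k$. For $k=1$, where an error of $3/d$ is achievable, principal component analysis can move the extremal coefficient of the full vector from almost $1$ to almost $d$, for every even $d\ge4$. For $p=\lfloor d^{1-\delta}\rfloor$ with $\delta\in(0,1)$ fixed, $\omega(d,p)$ tends to $1$, the largest value possible, at a polynomial rate.

Upper bounds on the Kolmogorov distance between two given max-stable laws are derived in \cite{H2025}, but we know of no earlier lower bound on $\omega(d,p)$. The closest lower bounds concern the number of bits needed to store a coverage function or the cuts of a hypergraph, objects which resemble extremal coefficients \citep{LMTU2016,KKTY2021,CGKPTT2026}. We borrow ideas from this work, as indicated below. However, these bit counts are only accurate up to constant factors at best, and so cannot register the loss of one dimension out of $d-1$. For \eqref{eq:main} we instead reconstruct the support of $\bU$ from its copula, and prove a rigidity property of random matrices that tolerates the errors of this reconstruction.

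\subsection*{Notation}

Vectors are printed in boldface, and products, exponentials, logarithms and inequalities of vectors are meant entry by entry. We write $[d]=\{1,\ldots,d\}$, $t_+=\max(t,0)$, and $\max(\bx)$ for the largest entry of $\bx$. The indicator vector of $A\subseteq[d]$ is $\one_A$, a vector of ones is $\one$, and $\one^\perp$ is its orthogonal complement. For a matrix $S$, $\|S\|$ is the operator norm, $\|S\|_F$ the Frobenius norm and $\|S\|_0$ the number of nonzero entries. The letter $C$ stands for an absolute constant that may change between occurrences.


\section{Background on profile random vectors}\label{sec:background}

Let $\mathcal{U}$ consist of the random vectors $\bU\in\one^\perp$ with $\EE\{e^{\max(\bU)}\}<\infty$. By \cite{W2024}, these are exactly the profile random vectors. If $E$ is an independent $\text{Exp}(1)$ variable, then $E\cdot\one+\bU$ has profile $\bU$, and its normalized maxima have limiting distribution function $\exp[-\EE\{e^{\max(\bU-\bx)}\}]$. The copula of this limit is $\mathbf{u}\mapsto\exp\{-\ell_\bU(-\log\mathbf{u})\}$, where
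$$
	\ell_\bU(\bx)=\EE\left\{\max_{i\in[d]}\frac{x_ie^{U_i}}{\EE(e^{U_i})}\right\},\qquad \bx\in[0,\infty)^d,
$$
is the {\it stable tail dependence function}. The {\it extremal coefficient} of a nonempty set $A\subseteq[d]$ is $\theta_\bU(A)=\ell_\bU(\one_A)$. It ranges from $1$, for complete dependence, to $|A|$, for independence. See \cite{dHF2006} for these notions.

\begin{definition}
For $\bU,\bV\in\mathcal{U}$, let $\dim(\bV)$ be the dimension of the affine hull of the support of $\bV$, and let
$$
	\Delta(\bU,\bV):=\sup_{\bx\ge\mathbf0}\left|e^{-\ell_\bU(\bx)}-e^{-\ell_\bV(\bx)}\right|.
$$
\end{definition}

Thus $\Delta$ is the Kolmogorov distance between the two max-stable laws once their marginals are made equal. It also measures the relative error in $\ell$, and hence in the limiting probability that at least one variable exceeds its threshold.

\begin{lemma}\label{lem:metric}
Let $\bU,\bV\in\mathcal{U}$ and $K\ge1$.
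\begin{enumerate}
\item[(a)] If $K^{-1}\ell_\bU\le\ell_\bV\le K\ell_\bU$, then $\Delta(\bU,\bV)\le1-1/K$.
\item[(b)] If $\Delta(\bU,\bV)\le\varepsilon\le1/10$, then $|\ell_\bV-\ell_\bU|\le4\varepsilon\,\ell_\bU$.
\item[(c)] If $\ell_\bV(\bx)/\ell_\bU(\bx)\notin(K^{-1},K)$ for some $\bx\ne\mathbf0$, then $\Delta(\bU,\bV)\ge1-(1+\log K)/K$.
\end{enumerate}
\end{lemma}

We call a random vector $\bW\in(0,\infty)^d$ with finite means a {\it generator} of the function $\bx\mapsto\EE[\max\{\bx\bW/\EE(\bW)\}]$. Multiplying its components by positive constants does not change this function. Neither does the following standard change of measure, compare \cite{RSW2018}.

\begin{lemma}\label{lem:tilt}
Let $\bW$ be a generator and let $h=h(\bW)>0$ be integrable. Under the probability measure with density $h/\EE(h)$, the vector $\bW/h$ generates the same function as $\bW$. If $h$ is the geometric mean of the components of $\bW$, then $\log(\bW/h)$ belongs to $\mathcal{U}$ under this measure.
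\end{lemma}

We call the last vector the {\it profile of} $\bW$. Its values are the orthogonal projections onto $\one^\perp$ of the values of $\log\bW$.


\section{The cost of discarding dimensions}\label{sec:main}

\subsection{A subspace that serves every model}

For even $p$ with $2\le p\le d-1$, let $\mathcal{F}_p\subseteq\one^\perp$ be the span of the $p$ vectors
$$
	\{\cos(2\pi hi/d)\}_{i\in[d]},\quad\{\sin(2\pi hi/d)\}_{i\in[d]},\qquad h=1,\ldots,p/2.
$$

\begin{proposition}\label{prop:upper}
Let $p$ be even with $2\le p\le d-1$. For every $\bU\in\mathcal{U}$ and $\tau>0$ there is $\bV\in\mathcal{U}$, with values in $\mathcal{F}_p$, such that
$$
	(1-\tau)\,\ell_\bU\le\ell_\bV\le\frac dp\,\ell_\bU .
$$
In particular, $\bV$ can be chosen with $\Delta(\bU,\bV)\le1-p/d$.
\end{proposition}

The vector $\bV$ is not a projection of $\bU$. Its generator copies the original model on a random window of $p$ consecutive components and is negligible on the rest. This is possible within $\mathcal{F}_p$ because such windows are faces of a cyclic polytope \citep{G1963}. Faces of polytopes have been used in a similar way to represent sparse outputs of classifiers \citep{GVL2024,ZLL2026}. Here no sparsity is assumed.

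\subsection{A matching lower bound}

Suppressing a few components at random is a crude device, and one might hope to do much better by adapting the subspace to $\bU$ and arranging for errors to cancel. The following proposition shows that in the worst case this gains only a constant factor.

\begin{proposition}\label{prop:lower}
There is an absolute constant $c>0$ with the following property. For every $d\ge2$ there is $\bU\in\mathcal{U}$, supported on $4(d-1)$ points of $[-30,30]^d$, such that
$$
	\Delta(\bU,\bV)\ge c\,\frac{d-1-\dim(\bV)}{d}\qquad\text{for all }\bV\in\mathcal{U}.
$$
\end{proposition}

\begin{corollary}\label{cor:main}
The bounds \eqref{eq:main} hold. Hence, for $\varepsilon\in(0,1)$, the largest number of dimensions that can be discarded from every $d$-variate model with error at most $\varepsilon$ lies between $\lfloor\varepsilon d\rfloor-2$ and $\varepsilon d/c$.
\end{corollary}

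The constant $c$ given by our proof is very small, and we have not tried to optimize it.

We now describe the model. Put $n=d-1$, $N=4n$ and $B=1000$, and index the columns of $n\times N$ matrices by pairs $j=(l,h)\in[n]\times[4]$. Given $\Xi\in[-1/2,1/2]^{n\times N}$, define the matrix $Y$ and the vectors $\bw_j\in(0,\infty)^d$ by
\begin{equation}\label{eq:model}
	Y_{ij}=\Xi_{ij}+\mathds{1}_{\{i=l\}}\,h\log B,\qquad \bw_j=(e^{Y_{1j}},\ldots,e^{Y_{nj}},1),\qquad j=(l,h).
\end{equation}
Let $\bW$ be uniform on these $N$ vectors and let $\bU_\Xi$ be its profile. Each $\bw_j$ has one large component, whose position and size identify $j$. Marking atoms by dedicated components is an idea found in \cite{CGKPTT2026}. In our setting a component that is negligible in most atoms would give the approximating subspace a free direction, so each of the first $n$ components serves both as a marker and as a carrier of data.

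The first step is to read $Y$ off the copula, with an error that is linear in $\Delta$.

\begin{proposition}\label{prop:decode}
There is an absolute constant $C_1$ with the following property. Let $\Xi\in[-1/2,1/2]^{n\times N}$, $k\in[n]$ and $0<\varepsilon\le1/10$. Suppose that $\bV\in\mathcal{U}$ satisfies $\dim(\bV)\le n-k$ and $\Delta(\bU_\Xi,\bV)\le\varepsilon$. Then there are a $k\times n$ matrix $Q$ with orthonormal rows, a vector $\bb\in\RR^k$ and an $n\times N$ matrix $S$ such that
$$
	\|S\|_0\le C_1\varepsilon nN,\qquad\|Q(Y-S)-\bb\one^T\|_F^2\le C_1\varepsilon kN.
$$
\end{proposition}

The second step is to choose $\Xi$ so that this is impossible when $\varepsilon$ is a small multiple of $k/n$.

\begin{proposition}\label{prop:rigid}
There is an absolute constant $c_0>0$ such that, for every $n\ge1$, some $\Xi\in[-1/2,1/2]^{n\times N}$ has the following property. For all $k\in[n]$, all $k\times n$ matrices $Q$ with orthonormal rows, all $\bb\in\RR^k$ and all $n\times N$ matrices $S$ with $\|S\|_0\le c_0kN$,
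$$
	\|Q(Y-S)-\bb\one^T\|_F^2>c_0\,\frac kn\,kN.
$$
\end{proposition}

This is a quantitative form of matrix rigidity in the sense of \cite{V1977}; see \cite{FLM2021} for the related question of lowering the exact rank of a random sign matrix. The difficulty is that the entries of $S$ are unbounded. This cannot be avoided, since the approximation in Proposition~\ref{prop:upper} makes arbitrarily large changes to few entries. We therefore discretize the row space of $S$ rather than $S$ itself, and do so without losing a factor $\log d$.

\begin{remark}
Discreteness of $\bU$ is not essential. Adding independent noise on $\one^\perp$ with components bounded by $\zeta$ changes $\ell_\bU$ by a factor of at most $e^{2\zeta}$. By Lemma~\ref{lem:metric}(a) with $\zeta=c/(4d)$, the inequality in Proposition~\ref{prop:lower} also holds, with constant $c/2$, for a bounded profile random vector with a smooth density on $\one^\perp$.
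\end{remark}


\section{Principal component analysis}\label{sec:pca}

By Corollary~\ref{cor:main}, one dimension can always be removed at a cost of at most $3/d$. Principal component analysis offers no such guarantee, however small the discarded variance is.

\begin{proposition}\label{prop:pca}
Let $d\ge4$ be even and let $\varepsilon>0$. There is a centered, finitely supported $\bU\in\mathcal{U}$ with identically distributed components, whose projection $\bV$ onto the first $d-2$ principal components retains a fraction at least $1-\varepsilon$ of the total variance, while
$$
	\theta_\bU([d])\le1+\varepsilon,\qquad\theta_\bV([d])\ge d-\varepsilon.
$$
\end{proposition}

By Lemma~\ref{lem:metric}(c), the resulting error $\Delta(\bU,\bV)$ is $1-O(d^{-1}\log d)$ when $\varepsilon\le1$. The reason is that an orthogonal projection can increase $\max(\bU)$. Rare values of $\bU$ that affect neither the covariance nor the copula may then dominate the tail after projection.

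\begin{remark}\label{rem:closure}
A variant of the example gives $\bU\in\mathcal{U}$ with finite variance for which neither $2\bU$ nor the projection $\bV$ belongs to $\mathcal{U}$. The closure of $\mathcal{U}$ under scalar multiplication and projection, as stated in \cite{W2024}, therefore needs an additional assumption. It does hold for bounded and for Gaussian vectors. Our results do not rely on it.
\end{remark}


\section{Profile random vectors of small dimension}\label{sec:small}

When $p$ is much smaller than $d$, \eqref{eq:main} only says that $\omega(d,p)$ is bounded away from zero. This leaves open the possibility that few dimensions always capture extremal coefficients up to a moderate factor. The following result rules it out.

\begin{proposition}\label{prop:small}
For every $\delta\in(0,1)$ there is $\gamma>0$ such that the following holds for all sufficiently large $d$. There is a finitely supported $\bU\in\mathcal{U}$ such that every $\bV\in\mathcal{U}$ with $\dim(\bV)\le d^{1-\delta}$ satisfies
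$$
	\frac{\theta_\bV(A)}{\theta_\bU(A)}\notin[d^{-\gamma},d^{\gamma}]\qquad\text{for some nonempty }A\subseteq[d].
$$
In particular, $\omega(d,\lfloor d^{1-\delta}\rfloor)\ge1-d^{-\gamma}(1+\gamma\log d)$.
\end{proposition}

The model is built from a nearly complete graph whose edges split into few induced matchings \citep{AMS2013}. Induced matchings were used by \cite{KKTY2021} to hide information in the cuts of a hypergraph, with the matchings indexing the queries. Here the matchings index the variables and the vertices index the queries, so that the near completeness of the graph yields a polynomial gap.

All of our lower bounds concern the worst case, and particular models may well admit accurate approximations of low dimension. What they show is that a guarantee improving on the order $k/d$ must rest on an assumption about the model, and that boundedness of the profile by a fixed constant such as 30 is not enough.


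\appendix

\section{Proofs}\label{sec:proofs}

Besides the Chernoff and Hoeffding inequalities, we use four published results.
\begin{enumerate}
\item[(R1)] Every section of a unit cube by an affine subspace of codimension $q$ has volume at most $2^{q/2}$ \citep{B1989}; noncentral sections reduce to central ones by the Brunn--Minkowski inequality. Equivalently, every $q$-dimensional orthogonal projection of a uniform point of the cube has density at most $2^{q/2}$.
\item[(R2)] If $\Xi$ is an $n\times N$ matrix, $n\le N$, with independent centered entries bounded by $1$, then $\|\Xi\|\le C\sqrt N$ with probability at least $1/2$ \citep[Theorem~4.4.5]{V2018}.
\item[(R3)] If $m\ge q$, then $m$ real polynomials of degree at most $2$ in $q$ variables take at most $(8em/q)^q$ sign patterns in $\{-1,1\}^m$ \citep{W1968}.
\item[(R4)] For every $\alpha>0$ there are $\beta>0$ and an integer $b\ge2$ such that, for every sufficiently large power $N$ of $b$, some graph on $N$ vertices misses at most $N^{2-\beta}$ edges and has its edges partitioned into at most $N^{1+\alpha}$ induced matchings \citep[Theorem~2.6 of the arXiv version]{AMS2013}. A matching is {\it induced} if it contains every edge of the graph that joins two of its endpoints.
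\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:metric}]
For $s\in[0,1]$, the weighted inequality of arithmetic and geometric means gives $s\le s^K/K+1-1/K$. Hence $s-s^K\le1-1/K$, which proves (a). For (b), use homogeneity to assume $\ell_\bU(\bx)=1$. Then $|\ell_\bV(\bx)-1|\le\varepsilon/(e^{-1}-1/10)\le4\varepsilon$ by the mean value theorem for the logarithm. For (c), we may assume $K>1$ and scale $\bx$ so that the smaller of the two values is $t=(\log K)/K$. Then $\Delta(\bU,\bV)\ge e^{-t}-e^{-Kt}\ge1-t-1/K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Under the new measure, $\max(\bx\bW/h)$ has expectation $\EE\{\max(\bx\bW)\}/\EE(h)$ for every $\bx\ge\mathbf0$. The factor $\EE(h)$ cancels on dividing by the marginal means. If $h$ is the geometric mean, then $h\le\max(\bW)$ is integrable and $\log(\bW/h)\in\one^\perp$. The moment condition is the case $\bx=\one$.
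\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The space $\mathcal{L}=\mathcal{F}_p+\RR\one$ consists of the values at $t_i=2\pi i/d$ of trigonometric polynomials of degree at most $p/2$. For a window $A=\{s+1,\ldots,s+p\}$, with indices modulo $d$, define $\mathbf{q}_A\in\mathcal{L}$ by
$$
	q_{A,i}=\prod_{h=1}^{p/2}\left\{\cos(\pi/d)-\cos(t_i-t_{s+2h}+\pi/d)\right\}.
$$
The $h$th factor is zero for $i\in\{s+2h-1,s+2h\}$ and positive for every other $i$. So $\mathbf{q}_A$ vanishes on $A$ and is positive elsewhere. By trigonometric interpolation, there is also a linear map $T_A:\RR^d\to\mathcal{L}$ that leaves the components in $A$ unchanged.

Put $\tilde\bU=\bU-\log\EE(e^\bU)$, and let $A$ be uniform on the $d$ windows, independently of $\bU$. For $R>0$ define
$$
	\bW=\exp\left(T_A\tilde\bU-\lambda\,\mathbf{q}_A\right),\qquad
	\lambda=\max_{i\notin A}\frac{(T_A\tilde\bU)_i-\tilde U_i+R}{q_{A,i}}.
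$$
Then $W_i=e^{\tilde U_i}$ for $i\in A$ and $W_i\le e^{-R}e^{\tilde U_i}$ otherwise. Each index belongs to $A$ with probability $p/d$, and by independence so does the first index that maximizes $x_ie^{\tilde U_i}$. Therefore
$$
	\frac pd\le\EE(W_i)\le\frac pd+e^{-R},\qquad
	\frac pd\,\ell_\bU(\bx)\le\EE\{\max(\bx\bW)\}\le\ell_\bU(\bx).
$$
Since $\log\bW\in\mathcal{L}$, the profile $\bV$ of $\bW$ takes values in $\mathcal{F}_p$, and
$$
	\frac{p/d}{p/d+e^{-R}}\,\ell_\bU\le\ell_\bV\le\frac dp\,\ell_\bU.
$$
Take $R$ large. The last claim follows from Lemma~\ref{lem:metric}(a) with $K=d/p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use Propositions~\ref{prop:decode} and \ref{prop:rigid}, which are proved below. Take $\Xi$ from Proposition~\ref{prop:rigid} and $\bU=\bU_\Xi$. The entries of $\log\bw_j$ lie in an interval of length $1+4\log B<30$, so $\bU$ is supported on $N$ points of $[-30,30]^d$. Put $c=\min(1/10,c_0/C_1)$ and $k=n-\dim(\bV)$. We may assume $k\ge1$. If $\Delta(\bU,\bV)\le ck/n$, then Proposition~\ref{prop:decode} gives $Q$, $\bb$ and $S$ with $\|S\|_0\le c_0kN$ and $\|Q(Y-S)-\bb\one^T\|_F^2\le c_0(k/n)kN$. This contradicts the choice of $\Xi$. Hence $\Delta(\bU,\bV)>ck/n\ge ck/d$.
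\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The lower bound is Proposition~\ref{prop:lower}. For the upper bound, let $p$ be the largest even integer not exceeding $d-1-k$, so that $1-p/d\le(k+2)/d$. Apply Proposition~\ref{prop:upper} if $p\ge2$, and use $\Delta\le1$ if $p=0$. The last statement follows by solving the two bounds for $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decode}]
Write $w_{ij}$ for the $i$th component of $\bw_j$. For $j=(l,h)$, \eqref{eq:model} gives
$$
	w_{lj}\in[B^h/2,2B^h],\qquad w_{ij}\in[1/2,2]\quad(i\ne l),\qquad w_{dj}=1.
$$
Apply Lemma~\ref{lem:tilt} to $e^\bV$, dividing by its last component, and then rescale the components. This yields a generator $\bW'$ of $\ell_\bV$ with $W'_d=1$ and $\EE(\bW')=\EE(\bW)$. The vector $(\log W'_i)_{i\in[n]}$ lies almost surely in an affine subspace $\mathcal{L}\subseteq\RR^n$ of dimension $n-k$. Choose $Q$ with $k$ orthonormal rows and $\bb$ such that $\mathcal{L}=\{\mathbf{z}:Q\mathbf{z}=\bb\}$.

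\medskip\noindent{\it Step 1: Test functions.}
Call $f(\bw)=\max(\bx\bw)$ a {\it test} if $\mathbf0\le\bx\le3B^4\cdot\one$. We only evaluate tests at vectors with $w_d=1$, so constants in $[0,3B^4]$ are tests. Since $\max(\bW)\le2B^4$, Lemma~\ref{lem:metric}(b) gives $|\EE f(\bW')-\EE f(\bW)|\le C\varepsilon$ for every test $f$. A maximum of tests is a test, and
$$
	F:=\{\min(f_1,f_2)-f_3\}_+=\max(f_1,f_3)+\max(f_2,f_3)-\max(f_1,f_2,f_3)-f_3.
$$
Hence, for any tests $f_1,f_2,f_3$,
\begin{equation}\label{eq:test}
	|\EE F(\bW')-\EE F(\bW)|\le C\varepsilon.
\end{equation}

\medskip\noindent{\it Step 2: Most atoms are represented.}
Say that $\bw$ has {\it label} $j=(l,h)$ if $w_l\in I_h:=[B^h/3,3B^h]$ and $w_i\le3$ for all $i\ne l$. A vector has at most one label, and $\bw_j$ has label $j$. Let $\Omega_j$ be the event that $\bW'$ has label $j$.

For $T\subseteq[n]$ put $f_T(\bw)=\max_{l\in T}w_l$, an empty maximum being zero. The function $\{\min(f_T,f_{[n]\setminus T})-2\}_+$ vanishes at every $\bw_j$, so by \eqref{eq:test} its expectation at $\bW'$ is at most $C\varepsilon$. A uniformly random $T$ separates two given indices with probability $1/2$. Averaging over $T$ therefore gives
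\begin{equation}\label{eq:two}
	\pr(\text{at least two components of }\bW'\text{ exceed }3)\le C\varepsilon.
\end{equation}

Let $\phi_h$ be the trapezoidal function that equals $1$ on $[B^h/2,2B^h]$ and has support $I_h$. Then $\phi_h\circ f_T$ is a linear combination, with bounded coefficients, of four functions $(f_T-t)_+$ with $0\le t\le3B^4$. Moreover $\EE\phi_h\{f_T(\bW)\}=|T|/N$. By \eqref{eq:test}, $\pr\{f_T(\bW')\in I_h\}\ge|T|/N-C\varepsilon$. Together with \eqref{eq:two}, this gives
$$
	\sum_{l\in T}\pr(\Omega_{(l,h)})\ge|T|/N-C\varepsilon.
$$
Call $j$ {\it rare} if $\pr(\Omega_j)<1/(2N)$. Taking $T=\{l:(l,h)\text{ is rare}\}$ for each $h$ shows that at most $C\varepsilon N$ labels are rare.

\medskip\noindent{\it Step 3: Each row is recovered.}
Fix $i\in[d]$ and $h\in[4]$, and define the tests
$$
	f(\bw)=B^{-h}\max_{l\in[n]\setminus\{i\}}w_l,\qquad
	g(\bw)=\max_{l\in[n]\setminus\{i\}}\frac{w_{i,(l,h)}}{w_{l,(l,h)}}\,w_l.
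$$
The coefficients in $g$ lie in $[B^{-h}/4,4B^{-h}]$, so $f/4\le g\le4f$. Suppose that $\bw$ has label $j=(l,h)$ with $l\ne i$. The $l$th term of $g$ is then at least $1/12$, and every other term is at most $12/B<1/12$. Consequently,
\begin{equation}\label{eq:onlabel}
	f(\bw)\in[1/3,3],\qquad g(\bw)=w_{ij}w_l/w_{lj}\in[1/12,12],\qquad w_i\le3.
\end{equation}
Consider the functions
$$
	F^+=\{\min(w_i,9f)-\max(g,1/12)\}_+,\qquad F^-=\{\min(g,12)-\max(w_i,f/40)\}_+.
$$
Both vanish at every atom $\bw_{(l,h')}$, as we check in three cases.
\begin{itemize}
\item If $l\ne i$ and $h'=h$, then $g=w_i$ by \eqref{eq:onlabel}.
\item If $l\ne i$ and $h'>h$, then $f\ge B/2$. Hence $g\ge B/8\ge w_i$ and $f/40\ge12$.
\item If $l=i$ or $h'<h$, then $f\le2/B$. Hence $9f\le1/12$ and $g\le8/B\le w_i$.
\end{itemize}
By \eqref{eq:test}, $\EE\{F^+(\bW')+F^-(\bW')\}\le C\varepsilon$.

On the other hand, \eqref{eq:onlabel} implies $F^+=(w_i-g)_+$. It also implies $g-f/40\ge9f/40\ge3/40$, so that $F^-\ge\min\{(g-w_i)_+,3/40\}$. As $g\ge1/12$, we obtain under \eqref{eq:onlabel} that
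$$
	\min(1,|\log w_i-\log g|)\le24\min(|w_i-g|,1/24)\le24(F^++F^-).
$$
Put $\xi_{ij}=\log W'_i-\log w_{ij}$. On $\Omega_j$, with $j=(l,h)$ and $l\ne i$, we have $\log W'_i-\log g(\bW')=\xi_{ij}-\xi_{lj}$. The events $\Omega_j$ are disjoint, so summing over the four values of $h$ gives
$$
	\sum_{j=(l,h)}\EE\left\{\mathds{1}_{\Omega_j}\min(1,|\xi_{ij}-\xi_{lj}|)\right\}\le C\varepsilon,\qquad i\in[d],
$$
where the terms with $l=i$ are zero. Add this inequality to the one for $i=d$, and use $\xi_{dj}=0$ and the triangle inequality. This yields
\begin{equation}\label{eq:row}
	\sum_j\EE\left\{\mathds{1}_{\Omega_j}\min(1,|\xi_{ij}|)\right\}\le C\varepsilon\qquad\text{for every }i\in[n].
\end{equation}

\medskip\noindent{\it Step 4: Rounding the errors.}
Form a random $n\times N$ matrix $Z$ as follows. If $j$ is not rare, draw column $j$ from the law of $(\log W'_i)_{i\in[n]}$ given $\Omega_j$. If $j$ is rare, use any fixed point of $\mathcal{L}$. Then $QZ=\bb\one^T$. Put $D=Y-Z$ and $\pi_{ij}=\min(1,|D_{ij}|)$. By \eqref{eq:row} and Step~2,
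$$
	\sum_j\EE(\pi_{ij})\le C\varepsilon N\qquad\text{for every }i\in[n].
$$
We sparsify $D$ by unbiased random rounding, as in Maurey's empirical method. Given $D$, let the $S_{ij}$ be independent, equal to $D_{ij}/\pi_{ij}$ with probability $\pi_{ij}$ and to zero otherwise. Conditionally on $D$, the entries of $D-S$ are independent and centered, with variances at most $\pi_{ij}$. Let $\mathbf{q}_i$ be the $i$th column of $Q$, so that $\sum_i\|\mathbf{q}_i\|^2=k$. Then
$$
	\EE\|S\|_0\le C\varepsilon nN,\qquad
	\EE\|Q(D-S)\|_F^2\le\sum_i\|\mathbf{q}_i\|^2\sum_j\EE(\pi_{ij})\le C\varepsilon kN.
$$
By Markov's inequality, some realization satisfies both bounds with $3C$ in place of $C$. Since $Q(D-S)=Q(Y-S)-\bb\one^T$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Let $\Xi$ be uniform on $[-1/2,1/2]^{n\times N}$. The rows of $Y-\Xi$ are orthogonal with length $\sqrt{30}\log B$. By (R2), there is an absolute constant $C_2$ such that the event $\Omega=\{\|Y\|\le C_2\sqrt N\}$ has probability at least $1/2$. Let $c_0\le1/500$, fix $k\in[n]$, and put
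$$
	\eta=(c_0k/n)^{1/2},\qquad r=\eta\sqrt k,\qquad m=c_0kN=\eta^2nN.
$$
Note that $\eta\le1/(8e)$. Let $P_S$ be the orthogonal projection of $\RR^N$ onto the orthogonal complement of the span of $\one$ and the rows of $S$.

\medskip\noindent{\it Step 1: A net for the row spaces.}
We claim that $\mathcal{P}=\{P_S:\|S\|_0\le m\}$ contains an $r$-net in the Frobenius norm with at most $\eta^{-13m}$ elements.

Replacing redundant rows of $S$ by zero does not change $P_S$. So we may assume that $\one$ and the nonzero rows of $S$ are linearly independent. Group such matrices by their support. The number of groups is at most
\begin{equation}\label{eq:supports}
	\sum_{s\le m}\binom{nN}{s}\le\eta^{-2m}(1+\eta^2)^{nN}\le(e\eta^{-2})^m\le\eta^{-3m}.
\end{equation}
Fix a group, with a support of size $s\le m$. For $S$ in this group, let $\psi(S)$ be the exterior product of $\one$ and the nonzero rows of $S$, that is, the vector of maximal minors of the matrix with these rows. It is nonzero, and its entries are polynomials of degree at most $n$ in the $s$ nonzero entries of $S$. Let $\hat\psi(S)=\psi(S)/\|\psi(S)\|$. If $\vartheta_1,\vartheta_2,\ldots$ are the principal angles between the spans associated with $S$ and $S'$, then $\|P_S-P_{S'}\|_F^2=2\sum_a\sin^2\vartheta_a$, and so
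\begin{equation}\label{eq:angles}
	|\langle\hat\psi(S),\hat\psi(S')\rangle|=\prod_a\cos\vartheta_a\le\exp\left(-\tfrac14\|P_S-P_{S'}\|_F^2\right).
\end{equation}

Suppose that $S_1,\ldots,S_L$ belong to the group, where $L\ge2$ and hence $s\ge1$, and that their projections are at mutual distances at least $r$. We bound $L$ by passing to tensor powers, a rank argument of the kind used in \cite{A2009}. Put $M=\lceil4r^{-2}\log L\rceil$. By \eqref{eq:angles}, the Gram matrix of the vectors $\hat\psi(S_a)^{\otimes M}$ has unit diagonal and off-diagonal entries of modulus at most $1/L$. It is strictly diagonally dominant, so these vectors are linearly independent. But $\psi(S)^{\otimes M}$ is a vector-valued polynomial of degree at most $Mn$ in $s$ variables, and all of its values lie in the span of its coefficients. Hence
$$
	L\le\binom{Mn+s}{s}\le\{e(1+Mn/s)\}^s\le\{e(1+Mn/m)\}^m,
$$
where we used that $s\mapsto\{e(1+Mn/s)\}^s$ is increasing. Write $L=e^{qm}$. Since $n/r^2=c_0\eta^{-4}\le\eta^{-4}$ and $n/m\le\eta^{-2}$,
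$$
	e^q\le e\left(1+\frac{4qn}{r^2}+\frac nm\right)\le e(2+4q)\eta^{-4}\le8e\cdot e^{q/2}\eta^{-4}\le e^{q/2}\eta^{-5}.
$$
Thus $L\le\eta^{-10m}$. A maximal $r$-separated family is an $r$-net for its group, and \eqref{eq:supports} now proves the claim. Since $13m=52c_0kn$, the net has at most $\eta^{-kn/2}$ elements.

\medskip\noindent{\it Step 2: Reduction to the net.}
The matrices $Q$ lie in a Frobenius ball of radius $\sqrt k$ in $\RR^{kn}$. By comparing volumes, they contain an $r$-net with at most $(3/\eta)^{kn}$ elements. Suppose that $\Omega$ occurs and that the asserted inequality fails for our $k$ and some $Q$, $\bb$ and $S$. Since $SP_S=0$ and $\one^TP_S=0$, we have $\|QYP_S\|_F\le\eta\sqrt{kN}$. The nearest points $Q'$ and $P'$ of the two nets then satisfy
\begin{equation}\label{eq:net}
	\|Q'YP'\|_F\le\eta\sqrt{kN}+2r\|Y\|\le t:=(1+2C_2)\,\eta\sqrt{kN}.
\end{equation}

\medskip\noindent{\it Step 3: The union bound.}
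Fix $Q'$ and $P'$. The rank of $P'$ is at least $N-n-1\ge2n$. Choose an $N\times2n$ matrix $O$ with orthonormal columns in its range, so that $\|Q'YO\|_F\le\|Q'YP'\|_F$. The entries of $Q'\Xi O$ are $2kn$ orthonormal linear functionals of $\Xi$, and $Q'YO$ differs from $Q'\Xi O$ by a constant matrix. By (R1), $Q'YO$ has density at most $2^{kn}$. Multiplying by the volume of a ball of radius $t$ in $\RR^{2kn}$ gives
$$
	\pr(\|Q'YP'\|_F\le t)\le2^{kn}\frac{(\pi t^2)^{kn}}{(kn)!}\le\left(\frac{2e\pi t^2}{kn}\right)^{kn}\le(C\eta^2)^{kn}.
$$
By \eqref{eq:net}, the probability that $\Omega$ occurs and the assertion fails for $k$ is at most
$$
	\eta^{-kn/2}\,(3/\eta)^{kn}\,(C\eta^2)^{kn}=(3C\eta^{1/2})^{kn}\le(3Cc_0^{1/4})^{kn}.
$$
Here $C$ does not depend on $c_0$. Choose $c_0$ so small that $3Cc_0^{1/4}\le1/4$. The sum of these probabilities over $k\ge1$ is then at most $1/3<\pr(\Omega)$, so some $\Xi$ works for all $k$.
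\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pca} and Remark~\ref{rem:closure}]
Split $[d]$ into two equal halves, and let $H(j)$ be the half containing $j$. Let $P$ be the orthogonal projection onto the $(d-2)$-dimensional space of vectors that sum to zero on each half. Put
$$
	\ba_j=P\one_{\{j\}}=\one_{\{j\}}-\frac2d\one_{H(j)},\qquad\bb_j=\one_{H(j)}-\one_{[d]\setminus H(j)},\qquad s=\frac12-\frac1d.
$$
Then $\max(\ba_j-s\bb_j)=s$. The $j$th component of $\ba_j$ equals $2s$, and its other components are nonpositive. Let $J$ be uniform on $[d]$. For $R>0$ and $\tau=e^{-3sR/2}$, choose independently of $J$ between
$$
	\bU=\begin{cases}\ba_J/R&\text{with probability }1-\tau,\\ R(\ba_J-s\bb_J)&\text{with probability }\tau.\end{cases}
$$
The components of $\bU$ are identically distributed by symmetry. The $\ba_j$ sum to zero over each half, and $\bb_j$ equals $\bb_1$ on one half and $-\bb_1$ on the other. So $\bU$ is centered with covariance matrix
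$$
	\frac1d\left(\frac{1-\tau}{R^2}+\tau R^2\right)P+\tau R^2s^2\,\bb_1\bb_1^T,\qquad P\bb_1=\mathbf0.
$$
Let $R\to\infty$ with $d$ fixed. Since $\tau R^4\to0$, the first $d-2$ principal components eventually span the range of $P$, and their share of the variance tends to $1$. Thus $\bV=P\bU$, which equals $\ba_J/R$ or $R\ba_J$.

As $\tau e^{sR}\to0$, both $\EE\{e^{\max(\bU)}\}$ and $\EE(e^{U_i})$ tend to $1$, and so $\theta_\bU([d])\to1$. In contrast, $\tau e^{2sR}\to\infty$ and
$$
	\EE\{e^{\max(\bV)}\}=\tau e^{2sR}+O(1),\qquad\EE(e^{V_i})=\tau e^{2sR}/d+O(1).
$$
Hence $\theta_\bV([d])\to d$.

For the remark, let $\bU=\ba_J$ in the first case, and let $R$ be an independent exponential variable with rate $3s/2$ in the second. For small fixed $\tau>0$, the same covariance calculation gives $\bV=P\bU$. Now $\EE(e^{sR})<\infty=\EE(e^{2sR})$, so $\bU\in\mathcal{U}$ whereas $2\bU$ and $\bV$ are not in $\mathcal{U}$.
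\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Throughout, $\delta$ is fixed and $d$ is large. Apply (R4) with $\alpha=\delta/3$, decreasing $\beta$ if necessary so that $\beta\le\alpha$. Let $N$ now be the largest power of $b$ with $2N^{1+\alpha}\le d$. Then $N$ is of order $d^{1/(1+\alpha)}$, and hence
\begin{equation}\label{eq:size}
	d^{2-\delta}\log d=o(N^2).
\end{equation}
Split the matchings into pieces with at most $N^{1-\beta}$ edges. This can be done while adding at most $N^{1+\beta}$ matchings. After adding empty ones, the edges are partitioned into exactly $d$ induced matchings $\mathcal{M}_1,\ldots,\mathcal{M}_d$, each with at most $\rho=2N^{1-\beta}$ endpoints.

Let $\mathcal{N}(s)$ be the set of neighbours of a vertex $s\in[N]$, and let $\mathcal{E}$ be the set of ordered pairs of adjacent vertices. Then $|\mathcal{E}|\ge N^2-3N^{2-\beta}$. Call $s$ {\it typical} if $N-|\mathcal{N}(s)|\le N^{1-\beta/2}$. All but $3N^{1-\beta/2}$ vertices are typical.

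\medskip\noindent{\it Step 1: A model for each binary string.}
Let $\sigma\in\{0,1\}^{\mathcal{E}}$. For $i\in[d]$ and $t\in[N]$, put $a_{it}=1$ if $\mathcal{M}_i$ contains an edge $\{s,t\}$ with $\sigma_{st}=1$, and $a_{it}=0$ otherwise. Put $a_{i0}=\rho-\sum_{t=1}^Na_{it}\in[0,\rho]$. Let $\bU_\sigma$ be the profile of the generator that is uniform on the $N+1$ vectors $\{a_{it}+1/(N+1)\}_{i\in[d]}$, $t=0,\ldots,N$. For nonempty $A$,
$$
	g_\sigma(A):=(\rho+1)\,\theta_{\bU_\sigma}(A)=1+\sum_{t=0}^N\max_{i\in A}a_{it}\le2N.
$$
We give the empty set extremal coefficient zero.

For $T\subseteq\mathcal{N}(s)$, let $A(s,T)\subseteq[d]$ index the matchings that contain an edge $\{s,t\}$ with $t\in T$. Suppose that $i\in A(s,T)$ and that $a_{it}=1$ for some $t\in\mathcal{N}(s)$. Then $s$ and $t$ are adjacent endpoints of $\mathcal{M}_i$, so $\{s,t\}\in\mathcal{M}_i$. As $\mathcal{M}_i$ is a matching, this forces $t\in T$ and $\sigma_{st}=1$. Writing $T_s=\{t\in\mathcal{N}(s):\sigma_{st}=0\}$, we conclude that for typical $s$ and every $T\subseteq\mathcal{N}(s)$,
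\begin{equation}\label{eq:gap}
	g_\sigma\{A(s,T)\}\ge|T\setminus T_s|,\qquad g_\sigma\{A(s,T_s)\}\le N^{1-\beta/2}+\rho+1\le2N^{1-\beta/2}.
\end{equation}

Put $K=N^{\beta/5}$ and $p=\lfloor d^{1-\delta}\rfloor$. Call $\sigma$ {\it compressible} if some $\bV\in\mathcal{U}$ with $\dim(\bV)\le p$ satisfies $K^{-1}\le\theta_\bV(A)/\theta_{\bU_\sigma}(A)\le K$ for all nonempty $A$. Since $K\ge d^\gamma$ for $\gamma=\beta/10$, it suffices to find a string that is not compressible. The bound on $\omega$ then follows from Lemma~\ref{lem:metric}(c).

\medskip\noindent{\it Step 2: Sampling exceedances.}
Let $\sigma$ be compressible, with $\bV$ as above. Apply Lemma~\ref{lem:tilt} to $e^\bV/\EE(e^\bV)$, dividing by its maximum, and call the result $\bW'$. Let $\mathbf{Z}=\log\bW'+E\cdot\one$, where $E$ is an independent $\text{Exp}(1)$ variable. Almost surely, $\mathbf{Z}$ has no zero entry and lies in a fixed linear subspace of dimension at most $p+2$. Say that $\mathbf{Z}$ {\it hits} $A$ if $Z_i>0$ for some $i\in A$. This has probability $\EE(\max_{i\in A}W'_i)=\theta_\bV(A)/\theta_\bV([d])$. Put
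$$
	\lambda=\frac{N}{8K(\rho+1)\,\theta_\bV([d])}\ge\frac1{16K^2}.
$$
Let $s$ be typical. By \eqref{eq:gap}, $A(s,T)$ is hit with probability at least $\lambda$ whenever $|T\setminus T_s|\ge N/8$, while $A(s,T_s)$ is hit with probability at most $16K^2N^{-\beta/2}\lambda\le\lambda/8$.

Draw $d$ independent copies of $\mathbf{Z}$. By Chernoff's inequality, a given set of the first kind is hit more than $\lambda d/2$ times, and a given set of the second kind at most $\lambda d/2$ times, each with probability at least $1-e^{-\lambda d/8}$. There are at most $N2^N$ pairs $(s,T)$, and $\lambda d\ge N^{1+\alpha-2\beta/5}/8$ grows faster than $N$. So we can fix a sample for which all of these statements hold. Let $H$ be its $d\times d$ matrix of signs, and let $\tau=\min(d,\lfloor\lambda d/2\rfloor)$.

\medskip\noindent{\it Step 3: Counting.}
For typical $s$, let $\hat T_s$ be a largest $T\subseteq\mathcal{N}(s)$ for which $A(s,T)$ is hit at most $\tau$ times, with ties broken by a fixed order. Given the graph and its matchings, this set depends only on $(H,\tau)$. By Step~2, $|\hat T_s|\ge|T_s|$ and $|\hat T_s\setminus T_s|<N/8$. Hence $\hat T_s$ and $T_s$ differ in fewer than $N/4$ elements. It follows that $\sigma$ lies within Hamming distance $N^2/4+o(N^2)\le|\mathcal{E}|/3$ of a string determined by $(H,\tau)$. By Hoeffding's inequality, a ball of this radius contains a fraction at most $e^{-|\mathcal{E}|/18}$ of all strings.

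We count the matrices $H$ as in \cite{AFR1985}. The entries of a $d\times d$ matrix of rank at most $p+2$ are quadratic polynomials in the $2d(p+2)\le d^2$ entries of its two factors. By (R3) and \eqref{eq:size}, the number of possible pairs $(H,\tau)$ is at most
$$
	(d+1)\left(\frac{4ed}{p+2}\right)^{2d(p+2)}=e^{o(N^2)}.
$$
The fraction of compressible strings is therefore at most $\exp\{o(N^2)-|\mathcal{E}|/18\}$, which is less than $1$ for large $d$.
\end{proof}


\end{document}
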